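# A Panel-Based Prediction-Correction Method with Minimax Tracking Error for Stochastic Time-Varying Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The data of a stochastic time-varying optimization problem often come from a population whose members can be observed more than once. With one independent sample per period $h$ and a solution trajectory of smoothness $q$, the worst-case tracking error is at least of order $h^{q/(2q+1)}$. We ask what is gained if the method, still taking one sample per round, may return to a member it has already seen. Suppose that the gradient noise of a member is $s$-Hölder in mean square. We prove that the minimax tracking error has order $h^{q/(2q+1-2s)}$ for $s<1/2$ and $h^{1/2}$ for $s>1/2$. The critical case $s=1/2$ covers diffusing and jumping populations. There we determine the leading constant: with at most $m\ge2$ visits per member, the error is asymptotic to
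$$
\sqrt{\frac{m}{m-1}}\;\frac{\sqrt3\,\rho}{2\pi q\mu}\;\sqrt h\,\log\frac1h ,
$$
where $\rho$ is the Hölder constant and $\mu$ is the modulus of strong convexity. The upper bounds are attained by a prediction-correction method with one gradient and one proximal step per round. The lower bounds hold for every adaptive sampling rule.

## 1 Introduction

Customers, sensors and patients change over time, and so does the best model for a population of them. This leads to the stochastic time-varying problem
$$
\min_{x\in\mathbb R^d}\ \mathbb E_{y\sim\mathcal P(t)}[\ell(x;y)]+\psi(x), \tag{1}
$$
whose solution $x^*(t)$ must be tracked from samples $y_k\sim\mathcal P(t_k)$ taken at the times $t_k=kh$.

Kamijima, Marumo and Takeda [1] proposed Stochastic SHARP for (1). It corrects each prediction by approximately minimizing the sample loss, and it forms the next prediction as a linear combination of corrected points. Its error is $O(h^{q/(2q+1)})$ if $x^*$ has a bounded $q$-th derivative, the sample minimizers are unbiased, and the correction is accurate enough. For their main example, the LASSO, the trajectory generally has kinks where the support changes. Only $q=1$ is then available, and the rate is $h^{1/3}$.

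The sampling protocol of [1] prescribes the law of each $y_k$. Independence between rounds enters their tracking analysis once, in the variance of the linear combination. Their drift assumption, on the other hand, is a Wasserstein bound, which says that samples at nearby times *can be coupled* so as to be close. A population supplies such a coupling whenever the same member is observed twice. This suggests a question: **if the samples keep their prescribed laws but may be coupled across rounds in this way, how small can the tracking error be?**

There is a trade-off. A revisit measures a change accurately, but it says little about the level, and it uses up a round. Our results resolve this trade-off.

- We give a prediction-correction method that revisits members after gaps spread over many time scales. It allows a nonsmooth $\psi$ and does not need unbiased sample minimizers.
- We prove matching lower bounds for all adaptive methods, including the exact leading constant when $s=1/2$ (Theorem 1). For a LASSO with a diffusing population, the error drops from $h^{1/3}$ to $h^{1/2}\log(1/h)$. This is below the independent-sample rate for every finite $q$.
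- We show that a single revisit gap loses a power of $h$, however it is tuned (Proposition 2).

**Table 1.** Worst-case tracking error with one sample per round.

| Method | Sampling | Error |
|---|---|---|
| Proximal stochastic gradient [3] | independent | $O(h^{1/3})$ |
| Stochastic SHARP [1], unbiased case | independent | $O(h^{q/(2q+1)})$ |
| Any method | independent | $\Omega(h^{q/(2q+1)})$ |
| Any method, $s=1/2$ | one revisit gap | $\Omega(h^{3q/(6q+1)})$ |
| **Algorithm 1**, $s<1/2$ | two visits | $\Theta(h^{q/(2q+1-2s)})$ |
| **Algorithm 1**, $s=1/2$ | two visits | $\Theta(h^{1/2}\log(1/h))$ |
| **Algorithm 1**, $s>1/2$ | two visits | $\Theta(h^{1/2})$ |

### 1.1 Related Work

**Stochastic time-varying optimization.** Cutler et al. [3] analyzed the proximal stochastic gradient method under drift. Prediction steps were added in [4, 5], and [1] extended the extrapolation method of [2] to noisy data. Tyurin et al. [6, Table 61] report a guarantee for smooth drift with one fresh gradient per step and no regularizer. With independent samples, the exponent $q/(2q+1)$ is the classical limit of nonparametric regression [8]. Khodadadian [7] quantified the cost of temporally correlated noise when the correlation is imposed on the tracker. Here the tracker chooses the correlation and gains from it.

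**Rotation sampling.** The idea of estimating a changing mean from partly overlapping samples is classical in survey statistics [9, 10]. Optimal linear estimators for given rotation patterns with gaps are studied in [11]. These works treat means on discrete occasions under a specified covariance. We are not aware of earlier minimax results over all revisit schedules as $h\to0$, even for a scalar mean.

**Multilevel and variance-reduced methods.** Telescoping over scales with coupled samples is the principle of multilevel Monte Carlo [12, 13], which also has three regimes with a logarithm in the middle one. There, any parameter value can be simulated as often as desired. Here each time is available once, for one sample, and only the past can be used. Same-sample gradient differences also underlie SARAH [14] and STORM [15].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $W_1$ for the Wasserstein-1 distance, and $\Lambda=\log(1/h)$. Gradients are taken in $x$. Asymptotic notation refers to $h\to0$ with all other parameters fixed, and $a\sim b$ means $a/b\to1$.

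## 2 Problem Setting and Assumptions

Let $(Y(t))_{t\ge0}$ be a stochastic process with $Y(t)\sim\mathcal P(t)$. The population consists of infinitely many independent copies of $Y$, called *units*.

In round $k$, a method first outputs a prediction $\hat x_k$. It then selects one unit, new or old, and observes its current value $y_k$ at time $t_k$. Both decisions may be randomized and may depend on the whole history. An *$m$-visit method* selects each unit at most $m$ times. The case $m=1$ is independent sampling.

Let $F(x;t)=\mathbb E\,\ell(x;Y(t))$ and $\beta=1/L$, with $L$ as below. Define
$$
z^*(t)=x^*(t)-\beta\nabla F(x^*(t);t),\qquad
\xi(t)=\nabla\ell(x^*(t);Y(t))-\nabla F(x^*(t);t).
$$
We abbreviate $x^*_k=x^*(t_k)$ and $z_k^*=z^*(t_k)$.

**Assumption 1.** Let $0<\mu\le L$, let $\sigma,\rho,M>0$ and $s\in[0,1]$, and let $q\ge1$ be an integer.

- (a) Each $\ell(\cdot;y)$ is $\mu$-strongly convex and $L$-smooth. The loss $\ell(x;Y(t))$ and its gradient are integrable. The function $\psi$ is proper, closed and convex.
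- (b) $\mathbb E\|\xi(t)\|^2\le\sigma^2$ for all $t$.
- (c) $z^*$ has $q-1$ derivatives, and $(z^*)^{(q-1)}$ is $M$-Lipschitz.
- (d) $\mathbb E\|\xi(t)-\xi(t')\|^2\le\rho^2|t-t'|^{2s}$ for all $t\ne t'$.

Parts (a) and (b) are those of [1]. If $\psi=0$, then $z^*=x^*$ and (c) is implied by their smoothness assumption. Part (d) is the new one. For $s=0$ it follows from (b) with $\rho=2\sigma$.

By (a), $\nabla F=\mathbb E\nabla\ell$, and $x\mapsto x-\beta\nabla\ell(x;y)$ is Lipschitz with constant $\gamma=1-\beta\mu$. Hence
$$
T_t(z)=x-\beta\nabla F(x;t),\qquad x=\operatorname{prox}_{\beta\psi}(z),
$$
is a $\gamma$-contraction. The optimality condition $x^*(t)=\operatorname{prox}_{\beta\psi}(z^*(t))$ shows that its fixed point is $z^*(t)$. This change of variable is that of Robinson's normal map [16]. It is useful here because the sample gradient enters $T_t$ linearly.

**Proposition 1.** *Suppose that (a) and (b) hold and that $\nabla\ell(x;\cdot)$ is $L'$-Lipschitz. Suppose also that*
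$$
W_1(\mathcal P(t),\mathcal P(t'))\le\varepsilon|t-t'|,\qquad \|Y(t)-Y(t')\|_{L^2}\le D|t-t'|^s .
$$
*Then (c) holds with $q=1$ and $M=L'\varepsilon/\mu$, and (d) holds with $\rho=\max\{2\sigma,LM+L'D\}$.*

*Proof.* We have $\|T_t(z)-T_{t'}(z)\|\le\beta L'\varepsilon|t-t'|$. The fixed points differ by at most this quantity divided by $1-\gamma=\beta\mu$, which gives (c). Since the proximal map is nonexpansive, $x^*$ is also $M$-Lipschitz. Centering does not increase the $L^2$ norm, so
$$
\|\xi(t)-\xi(t')\|_{L^2}\le LM|t-t'|+L'D|t-t'|^s .
$$
Use this bound for $|t-t'|\le1$ and the bound $2\sigma$ otherwise. ∎

In particular, suppose that the data are bounded and $\mathbb E\|Y(t)-Y(t')\|\le\varepsilon|t-t'|$. This is the unit-level form of the $\varepsilon$-sensitivity in [1], and it gives $s=1/2$.

**Example (LASSO with a diffusing population).** Let $\ell(x;y)=\frac12\|Ax-y\|^2$ with $A$ of full column rank, and let $\psi$ be a multiple of $\|\cdot\|_1$. Let $Y$ be a Lipschitz mean plus a stationary Ornstein–Uhlenbeck process. Then Assumption 1 holds with $q=1$ and $s=1/2$, however often the support of $x^*$ changes.

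We measure the error by $e_k=\|\hat x_k-x_k^*\|_{L^2}$, which dominates the mean error used in [1]. The minimax tracking error is
$$
\mathcal R_m(h)=\inf_{m\text{-visit methods}}\ \sup_{\text{instances}}\ \limsup_{k\to\infty}e_k .
$$
The supremum is over all instances satisfying Assumption 1, in any dimension. A method knows $h$, $\ell$, $\psi$ and the constants, but not the law of $Y$.

**Theorem 1.** *Let $m\in\{2,3,\dots,\infty\}$, and read $m/(m-1)$ as $1$ when $m=\infty$. Then*
$$
\mathcal R_m(h)=
\begin{cases}
\Theta\big(h^{q/(2q+1-2s)}\big), & 0\le s<\tfrac12,\\[4pt]
(1+o(1))\sqrt{\dfrac m{m-1}}\,\dfrac{\sqrt3\,\rho}{2\pi q\mu}\,\sqrt h\,\log\dfrac1h, & s=\tfrac12,\\[8pt]
\Theta\big(h^{1/2}\big), & \tfrac12<s\le1 .
\end{cases}
$$

At $s=1/2$, the leading term does not depend on $L$, $\sigma$ or $M$. Smoothness contributes only the factor $1/q$, and unlimited revisits improve on two visits by a factor $\sqrt2$. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

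## 3 Proposed Method

**Sampling.** We group the rounds into blocks $B_b=\{bn,\dots,bn+n-1\}$ of duration $\tau=nh$.

A *type* is a tuple $(g_1,\dots,g_j)$ of gaps in $\{1,\dots,K\}$, with $0\le j\le m-1$. A *design* is a finite list of types, with repetitions allowed. For each $b\in\mathbb Z$ and each entry of the list, one unit is scheduled for visits in the blocks
$$
b,\quad b+g_1,\quad\dots,\quad b+g_1+\dots+g_j .
$$
Visits in negative blocks are omitted. Every block receives the same number of visits, and we take $n$ to be this number. Within each block, the visits are assigned to rounds by an independent uniform permutation. The schedule does not depend on the data, so $y_k\sim\mathcal P(t_k)$ in every round.

Let $n_0$ be the number of empty types in the list, and let $n_g$ be the total number of occurrences of the gap $g$. Two consecutive visits of one unit form a *pair*. Each block contains $n_0$ single visits and the later ends of $n_g$ pairs with gap $g$.

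**Correction.** Given a prediction $\hat z_k$ of $z_k^*$, we set
$$
\hat x_k=\operatorname{prox}_{\beta\psi}(\hat z_k),\qquad z_k=\hat x_k-\beta\nabla\ell(\hat x_k;y_k),\qquad r_k=z_k-\hat z_k . \tag{2}
$$
Let $D_{b,0}$ be the average of $r_k$ over the single visits in $B_b$. For $g\ge1$, let $D_{b,g}$ be the average of $r_k-r_{k'}$ over the pairs with $k\in B_b$ and $k'\in B_{b-g}$. We combine them as
$$
\hat v_b=\sum_{g=0}^K\sum_{i\ge0}c_{i,g}D_{b-i,g},\qquad \bar z_b=\frac1n\sum_{k\in B_b}\hat z_k+\hat v_b . \tag{3}
$$
Only finitely many coefficients $c_{i,g}$ are nonzero. They are chosen so that every sequence $(G_i)_{i\ge0}$ satisfies
$$
G_0=\sum_{i\ge0}c_{i,0}G_i+\sum_{g=1}^K\sum_{i\ge0}c_{i,g}(G_i-G_{i+g}). \tag{4}
$$
Thus the current level is written as a long average plus a sum of changes. Single visits estimate the average, and pairs estimate the changes.

**Prediction.** The point $\bar z_b$ estimates $\bar z_b^*=\frac1n\sum_{k\in B_b}z_k^*$. We fit a polynomial of degree less than $q$ whose averages over the blocks $B_{b-jJ}$, $0\le j<q$, equal $\bar z_{b-jJ}$. Here $J$ is a fixed integer. Evaluating this polynomial at $t_k$ gives
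$$
\hat z_k=\sum_{j=0}^{q-1}\alpha_{k,j}\,\bar z_{b-jJ},\qquad k\in B_{b+1}, \tag{5}
$$
with deterministic coefficients $\alpha_k$. For $q=1$ this is $\hat z_k=\bar z_b$. Let $H$ be such that (3) and (5) refer only to the blocks $b-H,\dots,b$.

> **Algorithm 1**
>
> **Input:** an initial point $z_{\rm init}$, a design, coefficients $c$, and a spacing $J$.
>
> For $b=0,1,2,\dots$:
> 1. Put the visits of block $b$ in random order.
> 2. For each $k\in B_b$:
>    - *Prediction.* Set $\hat z_k=z_{\rm init}$ if $b\le H$. Otherwise compute $\hat z_k$ from the preceding blocks by (3) and (5). Output $\hat x_k$.
>    - *Correction.* Observe the scheduled unit and compute $r_k$ by (2).

## 4 Tracking Error Analysis

A prediction that depends on an earlier observation of a unit would bias later observations of that unit. We avoid this by using a unit only after its last visit.

**Assumption 2.** Let $\epsilon>0$ and $\Delta\ge0$.

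- (a) $n\ge2$, $n_g\ge1$ for $0\le g\le K$, and (4) holds.
- (b) Each unit enters $\hat v_b$ with nonzero weight through at most one pair or single visit. It does so only if its last visit lies in a block of index at most $b$.
- (c) For $k\in B_{b+1}$, we have $\|\alpha_k\|_1\le1+\epsilon$ and $\big\|\sum_j\alpha_{k,j}\bar z^*_{b-jJ}-z_k^*\big\|\le\Delta$.

Part (b) is automatic when no unit is visited more than twice. Define
$$
w_g=\sum_ic_{i,g}^2,\qquad W=\sum_{g=0}^K\frac{w_g}{n_g},\qquad
V=\frac{\sigma^2w_0}{n_0}+\rho^2\sum_{g=1}^K\frac{((g+1)\tau)^{2s}\,w_g}{n_g}.
$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\Gamma=(1+\epsilon)(\gamma+6\sqrt W)<1$. Then Algorithm 1 satisfies*
$$
\limsup_{k\to\infty}e_k\le\frac{(1+\epsilon)\beta\sqrt V+\Delta}{1-\Gamma}.
$$

*Proof.* Let $v_k=T_{t_k}(\hat z_k)-\hat z_k$, and let $\bar v_b$ be its average over $B_b$. Let $\xi_k$ be the value of $\xi(t_k)$ for the unit seen in round $k$. Define
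$$
\delta_k(y)=\big(\hat x_k-\beta\nabla\ell(\hat x_k;y)\big)-\big(x_k^*-\beta\nabla\ell(x_k^*;y)\big),\qquad
\zeta_k=\delta_k(y_k)-\int\delta_k\,d\mathcal P(t_k).
$$
Then
$$
r_k=-\beta\xi_k+\zeta_k+v_k,\qquad \|\delta_k(y)\|\le\|\hat z_k-z_k^*\|,\qquad\|v_k\|\le2\|\hat z_k-z_k^*\| .
$$
Split $\hat v_b=-\beta\hat v_b^{\xi}+\hat v_b^{\zeta}+\hat v_b^{v}$ accordingly. Let $E$ bound $\|\hat z_k-z_k^*\|_{L^2}$ on all blocks involved in $\bar z_b$. We bound the three terms in turn.

*The first term.* Given the permutations, the contributions of distinct units to $\hat v_b^\xi$ are independent and centered. For each $(i,g)$ there are $n_g$ of them, each with weight $c_{i,g}/n_g$. The visits of a pair with gap $g$ are at most $(g+1)\tau$ apart in time. Hence $\|\hat v_b^\xi\|_{L^2}\le\sqrt V$.

*The second term.* Let $\mathcal F_a$ be generated by all permutations and by the paths of all units whose last visit is in a block of index at most $a$. By Assumption 2(b) and induction, the predictions in blocks up to $a+1$ are $\mathcal F_a$-measurable.

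Consider the units whose last visit is in block $a$. Their paths are independent of each other and of $\mathcal F_{a-1}$. Their visit times and query points are $\mathcal F_{a-1}$-measurable. Their contributions to $\hat v_b^\zeta$ are therefore conditionally independent and centered given $\mathcal F_{a-1}$, and they are $\mathcal F_a$-measurable. It follows that the contributions of any two distinct units are orthogonal in $L^2$.

The round of a given visit is uniform on its block and independent of the predictions in that block. So the corresponding $\zeta$ has second moment at most $E^2$, and a difference of two has second moment at most $4E^2$. Hence $\|\hat v_b^\zeta\|_{L^2}\le2\sqrt W E$.

*The third term.* By (4), replacing every $v_k$ in $\hat v_b^v$ by its block average gives exactly $\bar v_b$. Thus $\hat v_b^v-\bar v_b$ is a sum over blocks $a$ of the terms
$$
S_a=\sum_{j=1}^n\omega_{a,j}\,(v_{\pi_a(j)}-\bar v_a).
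$$
Here $\pi_a(j)$ is the round assigned to the $j$-th visit of block $a$. The weights are deterministic and satisfy $\sum_{a,j}\omega_{a,j}^2\le2W$.

Condition on all paths and on the permutations before block $a$. This fixes $v_k$ for $k\in B_a$, so $S_a$ is conditionally centered. Its conditional second moment is
$$
\frac{n\sum_j\omega_{a,j}^2-(\sum_j\omega_{a,j})^2}{n-1}\cdot\frac1n\sum_{k\in B_a}\|v_k-\bar v_a\|^2
\le2\sum_j\omega_{a,j}^2\cdot\frac1n\sum_{k\in B_a}\|v_k\|^2 .
$$
The $S_a$ are martingale differences, so $\|\hat v_b^v-\bar v_b\|_{L^2}\le4\sqrt WE$.

*The recursion.* By (3),
$$
\bar z_b-\bar z_b^*=\frac1n\sum_{k\in B_b}\big(T_{t_k}(\hat z_k)-z_k^*\big)+(\hat v_b-\bar v_b),
$$
and so $\|\bar z_b-\bar z_b^*\|_{L^2}\le(\gamma+6\sqrt W)E+\beta\sqrt V$. Let $E_b=\max_{k\in B_b}\|\hat z_k-z_k^*\|_{L^2}$. For $b\ge H$, Assumption 2(c) gives
$$
E_{b+1}\le\Gamma\max_{b-H\le a\le b}E_a+(1+\epsilon)\beta\sqrt V+\Delta .
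$$
Since $\Gamma<1$, the sequence $E_b$ is bounded by induction. Take the limit superior and use $e_k\le\|\hat z_k-z_k^*\|_{L^2}$. ∎

## 5 Choices of Coefficients and Designs

### 5.1 Coefficients

Widely spaced blocks make the extrapolation almost nonexpansive.

**Lemma 1.** *For every $\epsilon>0$ there is $J$, depending only on $q$ and $\epsilon$, such that (5) is well defined and Assumption 2(c) holds with $\Delta=(1+\epsilon)M(qJ\tau)^q/q!$.*

*Proof.* See Appendix A.1. ∎

The next lemma is the source of the constant in Theorem 1. It rests on the integral
$$
\int_0^\infty\log^2\Big(1+\frac1u\Big)\,du=\int_0^\infty\frac{2v}{e^v-1}\,dv=\frac{\pi^2}3 . \tag{6}
$$

**Lemma 2.** *For every $\epsilon>0$ there are $C_0\ge1$ and a sequence $\epsilon_g\to0$ with the following property. For every $K\ge1$ there are coefficients satisfying (4) such that:*

- *(i) $w_0\le C_0/K$, and $w_g\le(3/\pi^2+\epsilon+\epsilon_g)\,g^{-3}$ for $1\le g\le K$;*
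- *(ii) if $g\ge1$ and $c_{i,g}\ne0$, then $g/C_0\le i+1\le C_0g$.*

*Proof.* See Appendix A.2. ∎

In the rest of this section, we fix $\epsilon$ with $(1+\epsilon)\gamma<1$ and use these coefficients. Given a target block duration $\tau_0$, we set
$$
K=\lceil1/\tau_0\rceil,\qquad N=\lceil\tau_0/h\rceil ,
$$
so that $KN\ge1/h$.

### 5.2 Upper Bound for $s\ne1/2$

Take $\tau_0=h^{1/(2q+1-2s)}$ if $s<1/2$, and $\tau_0=h^{1/(2q)}$ if $s>1/2$. In both cases $\tau_0^2\ge h$, so $K\le N$. Use only empty types and types with one gap, with
$$
n_0=N,\qquad n_g=\Big\lceil\frac{Ng^{s-3/2}}{Z}\Big\rceil,\qquad Z=\sum_{g=1}^Kg^{s-3/2}.
$$
Then $N\le n\le5N$ and $\tau=\Theta(\tau_0)$. Since $Z=O(\sqrt K)$, Lemma 2(i) gives
$$
W=O(h+Z/N)=o(1),\qquad V=O\big(h+h\,\tau_0^{2s-1}Z^2\big).
$$
If $s<1/2$, then $Z=O(1)$ and $V=O(h\tau_0^{2s-1})=O(\tau_0^{2q})$. If $s>1/2$, then $Z=O(\tau_0^{1/2-s})$ and $V=O(h)=O(\tau_0^{2q})$. Theorem 2 and Lemma 1 give the error $O(\tau_0^q)$ in both cases, as claimed. ∎

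### 5.3 Upper Bound for $s=1/2$

Let $m$ be finite and $\tau_0=(h\Lambda^{3/2})^{1/(2q)}$. Then $\log K\sim\Lambda/(2q)$. Since $\tau_0^2\ge h\Lambda^{3/2}$ for small $h$, we also have $N/(K\log K)\to\infty$.

We spread the gaps uniformly on a logarithmic scale. With $N'=(m-1)N$, let
$$
g(r)=\big\lfloor(K+1)^{r/N'}\big\rfloor,\qquad 0\le r<N' .
$$
The design consists of $n_0=\lceil N/\Lambda\rceil$ empty types and the $N$ types
$$
\big(g(r+(m-2)N),\ \dots,\ g(r+N),\ g(r)\big),\qquad 0\le r<N .
$$
Thus $n\sim mN$ and $\tau\sim mNh$. Counting the $r$ with $g(r)=g$ gives, uniformly in $1\le g\le K$,
$$
n_g\ge\frac{N'\log(1+1/g)}{\log(K+1)}-1\ge(1-o(1))\frac{(m-1)N}{(g+1)\log K}. \tag{7}
$$

We check Assumption 2(b). Along a type, each gap is at least $Q=\lfloor(K+1)^{1/(m-1)}\rfloor$ times the next, and $Q\to\infty$. Say that a visit in block $b-i$ has *age* $i$.

Suppose that a pair with gap $g$ has nonzero weight in $\hat v_b$ and is not the last pair of its unit. Let $i$ be the age of its later end, and let $g'$ be the sum of the remaining gaps. Then $1\le g'\le2g/Q$. For small $h$, Lemma 2(ii) shows that every later visit of this unit has age at least
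$$
i-g'\ge g/C_0-1-g'>C_0g' .
$$
So all these visits have already occurred. By Lemma 2(ii) again, all later pairs have weight zero. This proves Assumption 2(b).

Lemma 2(i) and (7) now give $W=O(h\Lambda+\Lambda/N)=o(1)$ and
$$
\begin{aligned}
V&\le O(h\Lambda)+(1+o(1))\frac{\rho^2\tau\log K}{(m-1)N}\sum_{g=1}^K(g+1)^2w_g\\
&\le\Big(\frac3{\pi^2}+\epsilon+o(1)\Big)\frac m{m-1}\,\rho^2h\,\frac{\Lambda^2}{4q^2}.
\end{aligned}
$$
Moreover, $\Delta=O(\sqrt h\,\Lambda^{3/4})=o(\sqrt h\,\Lambda)$. Theorem 2 yields
$$
\limsup_{h\to0}\frac{\mathcal R_m(h)}{\sqrt h\,\Lambda}\le\frac{(1+\epsilon)\beta}{1-(1+\epsilon)\gamma}\cdot\frac{\rho}{2q}\sqrt{\Big(\frac3{\pi^2}+\epsilon\Big)\frac m{m-1}} .
$$
Let $\epsilon\to0$ and use $\beta/(1-\gamma)=1/\mu$. The case $m=\infty$ follows because $\mathcal R_\infty\le\mathcal R_m$ for every finite $m$. ∎

With these designs, (3) has $O(K^2)$ terms. Besides the gradient and the proximal step, a round therefore costs $O(1+K^2/n)$ vector operations on average. This is $O(1)$ for $q\ge2$ and $O(h^{-1/2})$ for $q=1$.

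## 6 Lower Bounds

All hard instances have $d=1$, $\psi=0$ and
$$
\ell(x;y)=\tfrac\mu2x^2-xy,\qquad Y(t)=\theta(t)+\eta(t),
$$
where $\eta$ is a centered Gaussian process. Then $x^*=z^*=\theta/\mu$ and $\xi=-\eta$.

We draw the mean at random as $\theta=\sum_\nu\vartheta_\nu\chi_\nu$. The sum is locally finite, the $\chi_\nu$ are smooth, and $\sum_\nu|\chi_\nu|$ is bounded. The $\vartheta_\nu$ are independent with density $A^{-1}\cos^2(\pi\vartheta/(2A))$ on $[-A,A]$, whose Fisher information is $\pi^2/A^2$. We always choose $A$ so that every realization satisfies $|\theta^{(q)}|\le\mu M$.

Fix a method. Let $\hat\theta_k$ be $\mu\hat x_k$ clipped to a bounded interval containing all possible values of $\theta$. Let $\mathcal B_k=\mathbb E(\hat\theta_k-\theta(t_k))^2$, where the expectation includes the prior. Clipping does not increase the error. By the reverse Fatou lemma,
$$
\sup_{\text{instances}}\ \limsup_k e_k^2\ \ge\ \mu^{-2}\limsup_k\mathcal B_k . \tag{8}
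$$

### 6.1 An Information Inequality

We use the van Trees inequality [17] in the following form.

**Lemma 3.** *Let $S$ be a set of $R$ indices, $u=\sum_{\nu\in S}\chi_\nu$, and $\partial=\sum_{\nu\in S}\partial/\partial\vartheta_\nu$. Suppose that each observation is of one of two kinds:*

- *it is determined by the history, in which case its information is defined as $0$;*
- *given $\vartheta$ and the history, it is Gaussian with a mean $a$ affine in $\vartheta$ and a variance $v>0$ free of $\vartheta$, in which case its information is defined as $(\partial a)^2/v$.*

*Let $I_k$ be the total information of the rounds before $k$. Then*
$$
\mathcal B_k\ge\frac{u(t_k)^2}{R\pi^2/A^2+\mathbb EI_k}.
$$

*Proof.* Only finitely many coordinates of $\vartheta$ matter up to time $t_k$. Let $p$ be the joint density of these coordinates and the Gaussian observations, given the internal randomness of the method. It is the prior density times the conditional Gaussian densities, because the selection rule depends on $\vartheta$ only through the history.

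The prior vanishes on the boundary, so integration by parts gives
$$
\mathbb E\big[(\hat\theta_k-\theta(t_k))\,\partial\log p\big]=u(t_k).
$$
The score $\partial\log p$ is the prior score plus a sum of martingale differences, whose conditional variances are the informations. Its second moment is therefore $R\pi^2/A^2+\mathbb EI_k$. Apply the Cauchy–Schwarz inequality. ∎

### 6.2 Lower Bound for $s=1/2$

**The noise.** Let $\eta$ be the stationary Ornstein–Uhlenbeck process with covariance $\sigma^2e^{-\lambda|t-t'|}$, where $\lambda=\rho^2/(2\sigma^2)$. It satisfies Assumption 1(b) and (d). Since it is Markov, Lemma 3 applies.

A first visit at time $t$ has information $u(t)^2/\sigma^2$. Consider a revisit at time $t$ to a unit last seen at time $t-\kappa$, and put $r=e^{-\lambda\kappa}$. Its information is
$$
\frac{(u(t)-ru(t-\kappa))^2}{\sigma^2(1-r^2)}\le\frac{(u(t)-u(t-\kappa))^2}{\rho^2\kappa}+\frac{u(t)^2}{\sigma^2}. \tag{9}
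$$
Indeed, by convexity the numerator is at most $r(u(t)-u(t-\kappa))^2+(1-r)u(t)^2$. Also, $r/(1-r^2)=1/(2\sinh\lambda\kappa)\le1/(2\lambda\kappa)$.

**The prior.** Fix $B>e$. Choose an even smooth function $\chi$ that is constant on $[-1,1]$ and zero outside $[-B,B]$, such that
$$
0\le-\chi'(x)\le1/x\quad(x>0),\qquad\chi(0)\ge\log B-1 .
$$
Let $\delta_l=(h\Lambda^2)^{1/(2q)}(2B)^l$, and let $R$ be the largest integer with $\delta_R\le1/\Lambda$. Then $R\sim\Lambda/(2q\log(2B))$. We use the functions
$$
\chi_{l,j}(t)=\chi(t/\delta_l-j/2),\qquad0\le l<R,\quad j\in\mathbb Z .
$$
At most $4B+1$ functions of each level are nonzero at any time, and $\sum_l\delta_l^{-q}\le2\delta_0^{-q}$. We may therefore take $A=c\,\delta_0^q=c\sqrt h\,\Lambda$, with $c>0$ independent of $h$. In particular, $R\pi^2/A^2=o(1/h)$.

**The direction.** For round $k$, select at each level $l$ the function whose center lies in $[t_k,t_k+\delta_l/2)$. Let $u_k$ be the sum of these $R$ functions. Then $u_k(t_k)=R\chi(0)$.

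At the time $t_k-x$, with $x>0$, the level-$l$ function has derivative at most $1/x$ in absolute value. That derivative vanishes unless $\delta_l/2<x<\delta_{l+1}/2$. These intervals are disjoint, so
$$
|u_k'(t_k-x)|\le\frac1x\quad(x>0),\qquad u_k(t_k-x)=0\quad(x\ge1/\Lambda). \tag{10}
$$

**The information budget.** Consider one observation at time $t$, and sum its information over all later target times $t_k=t+jh$. By (10), the terms $u_k(t)^2/\sigma^2$ add up to at most
$$
\frac1{\sigma^2h}\int_0^{1/\Lambda}\log^2\frac1{\Lambda x}\,dx=\frac2{\sigma^2h\Lambda}.
$$
For a revisit, the other terms in (9) add up, by (10) and (6), to at most
$$
\frac1{\rho^2\kappa}\sum_{j\ge1}\log^2\Big(1+\frac\kappa{jh}\Big)\le\frac{\pi^2}{3\rho^2h}.
$$
This bound does not depend on $\kappa$, so it holds however the method chooses its revisits.

The first $T$ rounds involve at least $T/m$ units, and hence at most $(1-1/m)T$ revisits. For every $T$ and every history, we obtain
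$$
\frac1T\sum_{k=1}^TI_k\le\frac{m-1}m\cdot\frac{\pi^2}{3\rho^2h}+\frac2{\sigma^2h\Lambda}.
$$
Lemma 3 and Jensen's inequality give, uniformly in $T$,
$$
\frac1T\sum_{k=1}^T\mathcal B_k\ge(1-o(1))\Big(\frac{\log B-1}{\log(2B)}\Big)^2\frac m{m-1}\cdot\frac{3\rho^2h}{\pi^2}\cdot\frac{\Lambda^2}{4q^2}.
$$
The $o(1)$ term does not depend on the method. Apply (8), let $h\to0$, and then let $B\to\infty$. ∎

### 6.3 Lower Bound for $s\ne1/2$

Fix a smooth $\chi_0\colon\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\chi_0(0)=1$. Let $\delta\le1$ be a multiple of $h$. Use the functions $\chi_0(t/\delta-2j)$, $j\in\mathbb Z$, with $A=c\,\delta^q$.

We apply Lemma 3 at the times $t_k=2j\delta$, with $S=\{j\}$. For each noise process used below, only the last $\delta/h$ observations carry information. If each carries at most $\iota$, then
$$
\limsup_k\mathcal B_k\ge\frac{c'}{\delta^{-2q}+\iota\,\delta/h}. \tag{11}
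$$

Take $\eta(t)=a\delta^s\sum_jN_j\chi_0(t/\delta-2j)$, where the $N_j$ are independent standard normal variables. Its variance is at most $a^2$, and
$$
\mathbb E(\eta(t)-\eta(t'))^2\le Ca^2\delta^{2s}\min\{1,|t-t'|^2/\delta^2\}\le Ca^2|t-t'|^{2s}.
$$
So Assumption 1 holds for a small constant $a>0$.

Within the $j$-th bump, an observation is either determined by the history or reveals a new copy of $\vartheta_j+a\delta^sN_j$. Thus $\iota=a^{-2}\delta^{-2s}$. Choose $\delta=\Theta(h^{1/(2q+1-2s)})$ if $s<1/2$, and $\delta=\Theta(1)$ if $s>1/2$. Then (8) and (11) give the claimed bounds. This completes the proof of Theorem 1. ∎

### 6.4 Simpler Sampling Schemes

The same argument gives the two remaining rows of Table 1. The first part is the classical bound [8] in our setting.

**Proposition 2.**

- *(i) For every $s$, $\mathcal R_1(h)=\Omega(h^{q/(2q+1)})$.*
- *(ii) Let $s=1/2$. Suppose that consecutive visits to a unit are always separated by the same deterministic time $\kappa$, which may depend on $h$. Then the worst-case tracking error is $\Omega(h^{3q/(6q+1)})$.*

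*Proof.* For (i), let $\eta$ be constant in time with variance $\sigma^2$. Then $\iota=\sigma^{-2}$. Take $\delta=\Theta(h^{1/(2q+1)})$ in (11).

For (ii), use the noise of Section 6.2. By (9),
$$
\iota=O\big(1+\min\{1/\kappa,\ \kappa/\delta^2\}\big).
$$
Let $\kappa_*=h^{2/(6q+1)}$. If $\kappa\le\kappa_*$, take $\delta=\Theta(\kappa_*^{1/2})$, so that $\iota=O(1)$. If $\kappa>\kappa_*$, take $\delta=\Theta(\kappa_*^{3/2})$ and use $\iota=O(1/\kappa_*)$. In both cases the denominator in (11) is $O(h^{-6q/(6q+1)})$. ∎

## 7 Conclusion

We determined the minimax tracking error of problem (1) when members of the population can be revisited. For every $s>0$, two visits per unit improve the exponent $q/(2q+1)$, and further visits do not improve the order. At $s=1/2$, logarithmically spread gaps attain the exact leading constant.

The results are asymptotic in $h$, and we have not tested the method numerically. The designs use $q$ and $s$, and they assume that a scheduled unit is always available. Adaptation to unknown regularity and to units that drop out remains open.

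## Appendix A. Omitted Proofs in Section 5

### A.1 Proof of Lemma 1

Fix $k\in B_{b+1}$ and rescale time by $u=(t-t_k)/(J\tau)$. All rounds of $B_{b-jJ}$ then lie within $2/J$ of $-j$. Let $\phi(u)=(1,u,\dots,u^{q-1})^\top$. Let $\Phi$ be the $q\times q$ matrix whose $j$-th column is the average of $\phi$ over $B_{b-jJ}$.

As $J\to\infty$, the matrix $\Phi$ converges, uniformly in $n$ and $k$, to the Vandermonde matrix with nodes $0,-1,\dots,-(q-1)$. Hence $\Phi$ is invertible for large $J$, and
$$
\alpha_k=\Phi^{-1}\phi(0)\to(1,0,\dots,0)^\top
$$
uniformly. Choose $J\ge2$ with $\|\alpha_k\|_1\le1+\epsilon$.

Formula (5) is exact for polynomials of degree less than $q$, and all times involved are within $qJ\tau$ of $t_k$. Subtracting the Taylor polynomial of $z^*$ at $t_k$ leaves a remainder of norm at most $M(qJ\tau)^q/q!$. This gives the stated $\Delta$. ∎

### A.2 Proof of Lemma 2

Approximate $\frac3{\pi^2}\log(1+1/u)$ in $L^2(0,\infty)$ and normalize. By (6), we obtain a continuous $\varphi\ge0$, supported in some $[u_0,u_1]\subset(0,\infty)$, with
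$$
\int\varphi(u)\log\Big(1+\frac1u\Big)du=1,\qquad\int\varphi^2\le\frac3{\pi^2}+\epsilon .
$$

**The identity.** Given a sequence $(G_i)$, let $G(x)=G_{\lfloor x\rfloor}$. Since $G$ is constant near $0$, the substitution used for Frullani's integral gives
$$
\int_0^K\frac{G(\lambda u)-G(\lambda(u+1))}\lambda\,d\lambda=G_0\log\Big(1+\frac1u\Big)-\int_u^{u+1}\frac{G(Kr)}r\,dr .
$$
Multiply by $\varphi(u)$, integrate in $u$, and substitute $x=\lambda u$ and $y=x+\lambda$. With $\omega(r)=r^{-1}\int_{r-1}^r\varphi$, we obtain
$$
G_0=\int_0^\infty\omega(r)G(Kr)\,dr+\iint_{0<y-x\le K}\frac{\varphi(x/(y-x))}{(y-x)^2}\big(G(x)-G(y)\big)\,dx\,dy .
$$
The last integrand vanishes when $\lfloor x\rfloor=\lfloor y\rfloor$. So (4) holds with
$$
c_{i,0}=\int_{i/K}^{(i+1)/K}\omega,\qquad
c_{i,g}=\int_i^{i+1}\!\!\int_{i+g}^{i+g+1}\mathbf 1_{\{y-x\le K\}}\,\frac{\varphi(x/(y-x))}{(y-x)^2}\,dy\,dx .
$$

**Part (ii).** If $g\ge1$ and $c_{i,g}\ne0$, there are $x\in[i,i+1)$ and $\lambda\in(g-1,g+1)$ with $u_0\le x/\lambda\le u_1$. Hence
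$$
\max\{1,u_0(g-1)\}\le i+1\le u_1(g+1)+1 ,
$$
which gives (ii).

**Part (i).** The function $\omega$ is bounded and compactly supported. The Cauchy–Schwarz inequality gives $w_0\le K^{-1}\int\omega^2$.

For $g=1$, the integrand is nonzero only where $y\ge1$ and $y-x\ge y/(1+u_1)$, so it is bounded. By (ii), $w_1$ is then bounded independently of $K$.

For $g\ge2$, apply Jensen's inequality on each unit square and substitute $x=gu$:
$$
g^3w_g\le g^3\int_0^\infty\sup_{|\lambda-g|\le1}\frac{\varphi(x/\lambda)^2}{\lambda^4}\,dx=\int_0^\infty\sup_{|a-1|\le1/g}\frac{\varphi(u/a)^2}{a^4}\,du .
$$
The right-hand side does not depend on $K$. It tends to $\int\varphi^2$ as $g\to\infty$ by dominated convergence. This proves (i). ∎
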